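# One-Sided Multiplication in Stratified Limit Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog is a rule language for declarative data analysis whose recursive predicates keep minimal or maximal integer values. Reasoning with stratified negation is known to be decidable for limit-linear programs, which cannot multiply two values that are still being computed. Their data complexity is in $\Delta_2^p$ for any number of strata. In this paper, we allow such products, provided that their factors are non-negative and that, within each stratum, they all occur on the same side of the inequalities. We show that fact entailment for these *one-sided* programs is decidable and Tower-complete, and that on ordered datasets they express exactly the elementary Boolean queries. Each stratum adds one exponential: with $k\ge2$ strata, the data complexity of ground fact entailment lies between co-$k$-NExpTime and $k$-ExpSpace. The upper bounds rest on a bound on least fixpoints that we derive from Helly's theorem. We also show that entailment is undecidable if the rules of one stratum may use different sides.

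## 1 Introduction

Rule languages with recursion and arithmetic allow an analyst to state a task, such as computing distances or counting paths, and to leave its evaluation to a query engine [Seo et al., 2015; Shkapsky et al., 2016; Abo Khamis et al., 2022]. Without restrictions, such languages are undecidable.

Kaminski et al. [2017] obtained a decidable language by imposing two restrictions. First, each recursive numeric predicate is a *limit predicate*, which keeps only a minimal or a maximal value. Second, programs are *limit-linear*, so these values are never multiplied with each other. Kaminski et al. [2018] added stratified negation, which lets a rule read a final value from an earlier stratum and use it as a coefficient. They showed that the data complexity is $\Delta_2^p$-complete, with hardness already for two strata. This language was later shown to capture $\Delta_2^p$ on ordered datasets [Kaminski et al., 2022]. Limit-linear programs have also been extended with disjunction [Kaminski et al., 2020].

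Limit-linearity, however, excludes basic counting tasks. Suppose that a product is described by a possibly cyclic graph, in which each node is a basic part, a choice between two nodes, or an assembly of two nodes. The following rules count the variants of each node, where $\mathit{var}$ is a max predicate and $m,n$ are non-negative.

$$\mathit{node}(x)\to \mathit{var}(x,0)\qquad\qquad \mathit{basic}(x)\to \mathit{var}(x,1)\tag{1}$$

$$\mathit{or}(x,y,z)\wedge \mathit{var}(y,m)\wedge \mathit{var}(z,n)\to \mathit{var}(x,m+n)\tag{2}$$

$$\mathit{and}(x,y,z)\wedge \mathit{var}(y,m)\wedge \mathit{var}(z,n)\to \mathit{var}(x,m\times n)\tag{3}$$

Rule (3) is not limit-linear. The usual reason to forbid it is that a rule with arbitrary products can encode Hilbert's tenth problem. Negation raises a second difficulty. To evaluate the next stratum, we must know which values converge and which grow forever. As we shall see, this can be undecidable even if every rule application is computable.

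In this paper, we study *one-sided* programs. Their rules may contain polynomials of any degree in non-negative variables, together with arbitrary linear comparisons. Within each stratum, however, the products must all be on the larger side of the inequalities or all on the smaller side, where a rule head also counts as an inequality. This language contains rules (1)–(3) and all stratified limit-linear programs.

Our main result is that one-sided programs are decidable and express, on ordered datasets, exactly the Boolean queries computable in elementary time. Unlike in the limit-linear case, the complexity rises with the number of strata. The finite values computed by a fixed program with $k$ strata are at most $(k+2)$-fold exponential in the data, and this is attained. For $k\ge 2$, entailment of ground facts is co-$k$-NExpTime-hard and in $k$-ExpSpace in data complexity. The combined complexity is Tower-complete. Finally, the requirement that a stratum uses only one side cannot be dropped, since a fixed two-strata program then has undecidable entailment.

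The closest earlier work concerns single constraint systems. Givan et al. [2002] showed that linear inequalities with constraints $x\le yz$ over $\mathbb N$ can be solved in NExpTime, and a recent preprint proves a matching lower bound [arXiv:2612.34346]. Raya et al. [2023] treat $x\le y^d$ and, separately, $x\ge y^d$. In our setting, such results decide whether one rule applies, but they do not bound fixpoints. Seidl [1996] and Gawlitza et al. [2009] compute least solutions of integer equations with multiplication, but their operators do not cover general linear rule bodies, which can express division and congruences. Cathcart Burn et al. [2021] decide positive limit programs over many background theories by enumerating proofs and models in parallel. That argument does not determine whether a value is infinite.

All proofs are in the appendix.

## 2 Preliminaries

We use the stratified limit programs of Kaminski et al. [2018], which we recall next.

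**Syntax.** An *object term* is an object or an object variable. *Numeric terms* are built from integers and numeric variables using $+$, $-$ and $\times$. An *object predicate* has only object positions, and a *numeric predicate* has, in addition, a last position that is numeric. A numeric predicate is *ordinary*, *min* or *max*; the latter two kinds are *limit predicates*.

A *rule* has an atom as its head. Its body is a conjunction of function-free atoms, their negations $\mathsf{not}\,\alpha$, and comparisons $(s_1\le s_2)$ or $(s_1<s_2)$. We write $(s_1\doteq s_2)$ for two opposite non-strict comparisons. Each object variable must occur in a positive body atom. A *fact* is a ground function-free atom, or an expression $A(\mathbf a,*)$ stating that the limit predicate $A$ holds for $\mathbf a$ and every integer. Ordinary predicates occur in heads only in ground facts.

A *program* is a finite set of rules and facts, and a *dataset* is a finite set of facts. A dataset is *ordered* if its facts over $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ describe a successor relation on its objects. We assume that ordered datasets have at least two objects.

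A *stratification* assigns positive integers to predicates so that the head of each rule gets at least the number of each positive body atom, and more than that of each negated one. The *stratum* $\mathcal P[i]$ consists of the rules and facts whose head gets number $i$.

For a max (or min) predicate $A$, the expression $\lceil A(\mathbf s,n)\rceil$ abbreviates $A(\mathbf s,n)\wedge\mathsf{not}\,A(\mathbf s,n')\wedge(n'\doteq n+t)$, where $t=1$ (or $t=-1$). A numeric variable is *guarded* in a rule if it occurs in a positive ordinary body atom, or as $n$ or $n'$ in such an expression.

**Semantics.** A set of ground facts is *limit-closed* if, with each max (or min) fact $A(\mathbf a,k)$, it contains $A(\mathbf a,k')$ for all $k'\le k$ (or $k'\ge k$). Let $M_0=\emptyset$. Let $M_i$ be the least limit-closed set that contains $M_{i-1}$ and is closed under the ground instances of $\mathcal P[i]$, with negated atoms evaluated in $M_{i-1}$. The last $M_i$ is the *materialisation* of $\mathcal P$. We write $\mathcal P\models\alpha$ if it contains every ground instance of $\alpha$.

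In the materialisation, $A(\mathbf a,k)$ holds for no $k$, for all $k$, or up to a finite *limit value*. The expression $\lceil A(\mathbf a,k)\rceil$ holds exactly if $k$ is that value. The *pseudo-materialisation* is the finite set that lists the object facts, the ordinary facts, the finite limit values, and the entailed facts $A(\mathbf a,*)$.

**Reasoning.** We consider the problem of deciding $\mathcal P\cup\mathcal D\models\alpha$. Integers are coded in binary, $\|\cdot\|$ denotes the size of a representation, and $\mathcal P$ is fixed in *data complexity*.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The classes $k$-ExpTime, $k$-NExpTime and $k$-ExpSpace are given by bounds $\exp_k(p(n))$ with $p$ a polynomial. A problem is *elementary* if it is in $k$-ExpTime for some $k$. The class Tower consists of the problems decidable in time $\exp_{f(n)}(1)$ for an elementary function $f$, and hardness for it is defined by elementary reductions [Schmitz, 2016].

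## 3 One-Sided Limit Programs

A max head $A(\mathbf s,t)$ asserts $A(\mathbf s,k)$ for all $k\le t$. Thus $t$ behaves like the right-hand side of a comparison, and the term in a min head behaves like a left-hand side. The following definition treats heads and comparisons uniformly.

**Definition 1.** The *polynomials* of a rule $r$ are the expanded forms of

- $s_2-s_1$, for each comparison $(s_1\le s_2)$ or $(s_1<s_2)$ in $r$; and
- $t$ (or $-t$), if the head of $r$ is a max (or min) atom $A(\mathbf s,t)$.

A monomial is *non-linear* if it has degree at least two in the unguarded variables of $r$. Rule $r$ is *right-sided* (or *left-sided*) if each non-linear monomial of its polynomials has a positive (or negative) coefficient, and the body contains $(0\le m)$ for each variable $m$ of such a monomial. A stratum is right-sided (or left-sided) if all its rules are. A program is *one-sided with $k$ strata* if it has a stratification with values in $\{1,\dots,k\}$ in which each stratum is right-sided or left-sided.

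Limit-linear rules have no non-linear monomials, so they can be used in strata of either kind. Different strata may use different sides. In all displayed rules, we omit an atom $(0\le m)$ for each numeric variable $m$.

**Example 2.** Rules (1)–(3) form a right-sided stratum. In a second stratum, the rule $\lceil\mathit{var}(x,n)\rceil\to\mathit{finite}(x)$ selects the nodes with finitely many variants. Comparing two such limit values ranks these nodes. ◁

**Example 3.** A trader moves through a network. On each edge she pays a toll and earns the integer square root of her current cash. With $\mathit{cash}$ a max predicate, this is described by the left-sided rule

$$\mathit{cash}(x,m)\wedge\mathit{edge}(x,y,k)\wedge(n\times n\le m)\to\mathit{cash}(y,m+n-k).\tag{4}$$

Whether a cycle is profitable depends on the amount with which it is reached. A second stratum can select the nodes at which the attainable amount is bounded. ◁

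## 4 Reasoning with One-Sided Programs

We establish decidability and our upper bounds in three steps.

*Step 1.* Given the pseudo-materialisation of the earlier strata, we turn a stratum into a *constraint program*, which has neither objects nor negation (Lemma 5).

*Step 2.* We show how to check a model of a constraint program (Lemma 6) and how to decide its ground consequences (Lemma 7). We then bound the finite values in its least model (Theorem 8), which is the main technical result.

*Step 3.* We evaluate the strata one by one, searching within these bounds (Algorithm 1 and Theorem 9).

We write $E(m)$ for a quantity $2^{p(m)}$, where $p$ is a polynomial that depends on no other parameter but may change between occurrences.

**Definition 4.** A *system* consists of linear inequalities with integer coefficients, over variables that range over $\mathbb N$, and of triples $(y,z,u)$ of distinct variables, called *products*. In a *right* system each product requires $u\le yz$, and in a *left* system each requires $yz\le u$. An *$(m,c,b)$-system* is a right or left system with at most $m$ variables, coefficients of magnitude at most $c$, and constant terms of magnitude at most $b$.

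A *constraint rule* over *cells* $x_1,\dots,x_n$ consists of a system with variables $\mathbf w$, finitely many *premises* $\ell(\mathbf w)\le x_i$, and a *conclusion* $\ell_0(\mathbf w)\le x_{i_0}$, where $\ell$ and $\ell_0$ are integer affine forms. A *state* is a vector in $(\mathbb Z\cup\{\pm\infty\})^n$. It is a *model* of the rule if every solution that satisfies the premises also satisfies the conclusion.

A *constraint program with parameters* $(n,\rho,m,c,b)$, all at least $2$, is a set of at most $\rho$ such rules over at most $n$ cells. Its systems are $(m,c,b)$-systems, and its forms obey the same bounds.

Models are closed under coordinatewise infima, so every constraint program has a least model. The next lemma adapts the reduct of Kaminski et al. [2018].

**Lemma 5.** *Let each rule of $\mathcal P[i]$ be right- or left-sided, and let $J$ be the pseudo-materialisation of the earlier strata. One can compute a constraint program, the* reduct *of $\mathcal P[i]$ over $J$, whose least model represents the object and limit facts of stratum $i$. If $\mathcal P[i]$ is right-sided (or left-sided), then all systems of the reduct are right (or left).*

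*If $\mathcal P$ is fixed apart from a dataset $\mathcal D$, then $m$ is constant, $n$ and $\rho$ are polynomial in $\|\mathcal D\|$, and $c$ and $b$ are polynomial in the largest magnitude of an integer in $J\cup\mathcal D$.*

To check a model, we need a bound on solutions. For right systems, a bound of the following kind is due to Givan et al. [2002].

**Lemma 6.** *For $m,c,b\ge2$, every solvable $(m,c,b)$-system has a solution with entries at most $(cb)^{E(m)}$.*

It follows that large values can be treated as infinite when deciding ground facts.

**Lemma 7.** *Let $\mathbf x^*$ be the least model of a constraint program with parameters $(n,\rho,m,c,b)$. There is a number $G$ with $b\le G\le(cb)^{E(n+m)}$ such that every finite coordinate of $\mathbf x^*$ is at least $-G$, and replacing all coordinates above $G$ by $+\infty$ yields a model.*

Negation, however, distinguishes a large value from an infinite one, and finite values can be exponentially larger than $G$. We therefore need the following bound.

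**Theorem 8.** *Consider a constraint program with parameters $(n,\rho,m,c,b)$ whose systems are all right or all left. Every finite coordinate of its least model has magnitude at most*

$$b^{E}\cdot2^{\rho^2c^{E}},\qquad\text{where }E=E(n+m).$$

To prove this, we assume that $\mathbf x^*$ has a larger finite coordinate, and find a small non-zero $\mathbf d\ge\mathbf 0$ such that $\mathbf x^*-\mathbf d$ is still a model. It suffices that every rule application whose result is close to $\mathbf x^*$ can be shifted by $\mathbf d$. Each application can be shifted along a convex cone of directions, which depends on the values of the factors in its products. A common direction exists if a wide gap separates the small factors from the large ones. There are far too many applications for such a gap to exist for all of them at once. By Helly's theorem, however, it is enough to consider $n$ applications at a time, and for these the pigeonhole principle provides a gap.

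We call a state *$B$-bounded* if its finite coordinates have magnitude at most $B$. Algorithm 1 enumerates such states and uses Lemma 6 to recognise the models among them.

> **Algorithm 1**
>
> **Input:** one-sided program $\mathcal P$ with $k$ strata, ground fact $\alpha$
>
> **Output:** true if and only if $\mathcal P\models\alpha$
>
> 1. Let $J$ be the set of ordinary facts in $\mathcal P$.
> 2. For $i:=1$ to $k-1$, compute the reduct of $\mathcal P[i]$ over $J$ and its bound $B$ from Theorem 8, and extend $J$ by the least $B$-bounded model.
> 3. Compute the reduct of $\mathcal P[k]$ over $J$. Let $B$ be the upper bound on $G$ in Lemma 7, taking $b$ at least as large as the magnitude of any integer in $\alpha$.
> 4. Return true if and only if $\alpha$ holds in the extension of $J$ by each $B$-bounded model.

**Theorem 9.** *The pseudo-materialisation of a one-sided program is computable, and fact entailment is in Tower. For a fixed one-sided program $\mathcal P$ with $k$ strata, the finite limit values of $\mathcal P\cup\mathcal D$ have magnitude at most $\exp_{k+2}(p(\|\mathcal D\|))$ for a polynomial $p$, and entailment of ground facts is in $k$-ExpSpace in data complexity.*

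The bound in Theorem 8 is exponential in the coefficients but only polynomial in the constant terms. The growth from one stratum to the next is thus caused by using earlier results as coefficients. We call a guarded variable *computed* if it occurs in no positive ordinary body atom.

**Proposition 10.** *If no monomial of a one-sided program contains both a computed and an unguarded variable, then fact entailment is in $2$-ExpSpace in data complexity, for any number of strata.*

## 5 Expressive Power

We next show that each of these exponentials is needed. The starting point is that one-sided rules can compute remainders exactly if the divisor is bounded by a term $z$ over guarded variables. Let $\mathit{rem}_z(t,y,r)$ abbreviate the following conjunction, where $q$ and $y'$ are fresh and all variables are non-negative.

$$(y+y'\doteq z)\wedge(r<y)\wedge(t-r\le y\times q)\wedge(z\times q-t+r\le y'\times q)\tag{5}$$

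The last two comparisons add up to $zq\le zq$, so both are equalities. Hence (5) says that $1\le y\le z$ and $r=t\bmod y$. The monomials of $z\times q$ are linear in the unguarded variables, so (5) is right-sided. Reversing its last two comparisons gives a left-sided conjunction with the same meaning.

Now let $L$ be a max predicate, and let $\gamma$ be the conjunction that guards the variables of $z$.

$$\to L(1)\qquad\qquad \gamma\wedge L(t)\wedge\mathit{rem}_z(t,y,r)\wedge(0<r)\to L(t+1)\tag{6}$$

As in the hardness proof of Kaminski et al. [2018], $L$ is a counter that advances until a test fails. Its limit value is $\operatorname{lcm}(1,\dots,z)$, which is at least $2^{z-1}$ [Nair, 1982]. Thus one stratum of either side can exponentiate the result of the previous one. Obtaining large numbers from divisibility by all small ones is a classical idea [Fischer and Rabin, 1974].

A more involved construction gains three exponentials in the first stratum, without using negation.

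**Lemma 11.** *For all $k,h\ge1$ there is a program with $k$ right-sided strata that has, on every ordered dataset with $n$ objects and no facts over the program's head predicates, finite limit values $Z_0,\dots,Z_k$ such that*

- *$Z_0=\exp_2(n^h-1)$, and each $Z_{j+1}$ is a positive multiple of $\operatorname{lcm}(1,\dots,Z_j+1)$; and*
- *$Z_0$ is computed in stratum $1$, and $Z_j$ in stratum $j$ for $j\ge1$.*

In particular, $Z_k\ge\exp_{k+2}(n^h-1)$, which matches the bound on limit values in Theorem 9.

Large limit values allow one further stratum to search through the computations of a Turing machine. Let $\Sigma$ be a finite set of object and ordinary predicates that includes $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$. A *query* is a set of ordered datasets over $\Sigma$ that is closed under renaming objects. A program $\mathcal P$ with no objects and no heads over $\Sigma$ *expresses* the query consisting of all such $\mathcal D$ with $\mathcal P\cup\mathcal D\models\mathit{goal}$.

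**Theorem 12.** *Let $k\ge2$. Every query in co-$k$-NExpTime over object predicates is expressed by a program with $k$ right-sided strata. Hence, ground fact entailment for one-sided programs with $k$ strata is co-$k$-NExpTime-hard in data complexity.*

By Theorem 9 and the space hierarchy theorem, $k+2$ strata express strictly more queries than $k$ strata. For the full language, we obtain an exact characterisation, which also covers datasets with integers.

**Theorem 13.** *A query on ordered datasets is expressed by a one-sided program if and only if it is elementary. Moreover, fact entailment for one-sided programs is Tower-complete in combined complexity. Both statements also hold if all strata must be right-sided, and if all strata must be left-sided.*

## 6 An Undecidable Extension

It is natural to ask whether each rule could choose its own side. For positive programs and ground facts, it can. Lemma 7 does not require the systems to be of the same kind, so lines 1, 3 and 4 of Algorithm 1 decide entailment. This fails as soon as negation is available.

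**Theorem 14.** *There is a fixed program $\mathcal P$ with two strata and one negated atom, each rule of which is right- or left-sided, such that it is undecidable, given $a\in\mathbb N$, whether $\mathcal P\cup\{\mathit{in}(a)\}\models\mathit{goal}$.*

The program decodes a counter into a candidate solution of a Diophantine equation. Right-sided rules evaluate the equation with a large offset that makes the computation monotone. A left-sided rule removes the offset and advances the counter if the candidate fails. Negation then detects whether the counter ever stops.

## 7 Conclusion and Future Work

We have shown that stratified limit Datalog remains decidable when non-negative values are multiplied recursively, as long as each stratum keeps its products on one side. On ordered datasets, the resulting language expresses exactly the elementary queries, and each stratum contributes one exponential.

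Several questions remain. First, we have not determined the exact data complexity for a fixed number $k\ge2$ of strata, which lies between co-$k$-NExpTime and $k$-ExpSpace. Second, Lemma 11 and Theorem 12 use right-sided strata, and we do not know whether left-sided programs attain the same bounds with equally few strata. Finally, Algorithm 1 is an exhaustive search. It would be useful to turn the shifts in the proof of Theorem 8 into a test that detects divergence during bottom-up evaluation.

## A Proofs for Section 4

**Proof of Lemma 5.** In each rule of $\mathcal P[i]$, replace the object variables by objects of $\mathcal P$ in all possible ways. Likewise, replace the guarded variables by integers that differ by at most one from an integer in $J$ or in an ordinary fact. Every ground instance with a true body is an instance of a resulting rule. Delete the rules with a false ground comparison.

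Each literal over an ordinary predicate or a predicate of an earlier stratum now has a known extension. It is true, is false, or restricts its variable to a finite union of intervals. We remove it, splitting the rule into one copy per interval where necessary.

Introduce a cell $x$ for each remaining object atom, and write the atom as $0\le x$. Introduce also a cell $x$ for each remaining pair of a limit predicate $A$ and a tuple $\mathbf a$. Write $A(\mathbf a,t)$ as $t\le x$ if $A$ is max, and as $-t\le x$ if $A$ is min.

Each non-linear monomial now has the form $a\,m_1\cdots m_p$ with all $m_j$ non-negative. We have $a\ge0$ in a right-sided rule and $a\le0$ in a left-sided one. Replace the monomial by $a\,u_p$, where $u_1=m_1$ and $u_2,\dots,u_p$ are fresh. Require $u_j\le u_{j-1}m_j$ in the right-sided case, and $u_{j-1}m_j\le u_j$ in the left-sided case. This can only decrease the polynomials of the rule, and their original values remain attainable. The rule therefore has the same limit-closed models. Finally, write signed variables as differences of variables over $\mathbb N$, and use copies of variables to make the entries of each product distinct.

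The stated bounds follow because, for fixed rules, $J$ contains polynomially many facts. In general, $n$, $\rho$ and $m$ are at most exponential in a polynomial of $\|\mathcal P\|$, and the bit lengths of $c$ and $b$ are polynomial in $\|\mathcal P\|+\|J\|$. ∎

We say that a vector *moves* a variable if its entry for that variable is non-zero. The *homogeneous version* of a constraint is obtained by dropping its constant term, and $\ell^\circ$ denotes the form $\ell$ without its constant term. Given a solution $\mathbf v$ of a system, we always name the factors of a product $(y,z,u)$ so that $v_y\le v_z$, breaking ties by a fixed order on variables.

**Lemma A.1.** *For all $m,c\ge2$ there is a number $\Theta=\Theta(m,c)$ with $c\le\Theta\le c^{E(m)}$ for which the following holds. For every $b\ge1$ and every solution $\mathbf v$ of an $(m,c,b)$-system, there are a number $\Delta$ with $H:=(m+1)\Delta\le\Theta$ and a decomposition*

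$$\mathbf v=\mathbf v_0+\lambda_1\mathbf g_1+\dots+\lambda_l\mathbf g_l,\qquad l\le m,\quad\lambda_1\ge\dots\ge\lambda_l\ge1,$$

*over $\mathbb N$, where $\mathbf v_0$ has entries at most $\Delta b$ and each $\mathbf g_j$ has entries at most $\Delta$. Call a product* small *if $v_y\le H$, and* large *otherwise. Then $\mathbf v_0$ satisfies the following constraints, and each $\mathbf g_j$ satisfies their homogeneous versions:*

- *the linear inequalities of the system; and*
- *for each small product, the equation $y=v_y$ and the linear inequality obtained from the product by replacing $y$ with $v_y$.*

*Proof.* Let $\Delta(\theta)=(m+1)!\,\theta^m$. Put $\theta_0=c$, $\theta_{i+1}=(m+1)\Delta(\theta_i)$ and $\Theta=\theta_{m+1}$. One of the $m+1$ intervals $(\theta_i,\theta_{i+1}]$ contains no entry of $\mathbf v$. For this $i$, let $\theta=\theta_i$ and $\Delta=\Delta(\theta)$. Then every small product has $v_y\le\theta$.

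The listed constraints define a polyhedron in the non-negative orthant that contains $\mathbf v$. Its coefficients have magnitude at most $\theta$, and its constants at most $\theta b$. By the Minkowski–Weyl and Carathéodory theorems [Schrijver, 1986], $\mathbf v$ is a convex combination of vertices plus a non-negative combination of at most $m$ extreme rays. By Cramer's rule, the vertices have entries at most $m!\,\theta^mb$, and the rays have integer generators $\mathbf g_j$ with entries at most $m!\,\theta^m$.

Round the coefficients of the rays down to obtain the $\lambda_j$, discard those that become zero, and sort the rest. The remainder $\mathbf v_0$ is an integer point of the polyhedron with entries at most $m!\,\theta^m(b+m)\le\Delta b$. ∎

Note that $\Theta$ does not depend on $b$. We use two consequences of the decomposition.

$(\dagger)$ If $\lambda\ge b$ and each $\mathbf g_j$ that moves a variable $x$ has $\lambda_j\le\lambda$, then $v_x\le\Delta b+m\Delta\lambda\le H\lambda$.

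$(\ddagger)$ In a left system, if $\lambda_j\ge b$ and $\mathbf g_j$ moves a factor of a large product $(y,z,u)$, then some $\mathbf g_{j'}$ with $j'<j$ moves $u$.

For $(\ddagger)$, observe that one factor is at least $\lambda_j$ and the other exceeds $H$. Thus $v_u>H\lambda_j$, and the claim follows from $(\dagger)$.

**Proof of Lemma 6.** By adding a variable that must equal $1$, we turn the constants into coefficients. We can thus apply Lemma A.1 with constant bound $1$. Both factors of each large product exceed $\Delta$, so each is moved by some $\mathbf g_j$. Any choice of natural numbers in place of the $\lambda_j$ satisfies the linear inequalities and the small products.

In a right system, replace every $\lambda_j$ by $H$. All entries are then at most $H^2$, while the factors of large products are at least $H$. Hence these products hold.

In a left system, replace $\lambda_j$ by $\mu_j$, where $\mu_l=1$ and $\mu_{j-1}=(H\mu_j)^2$. For a large product, let $j$ be least such that $\mathbf g_j$ moves a factor. Both factors are now at most $H\mu_j$. By $(\ddagger)$, we have $j>1$ and $u$ is at least $\mu_{j-1}$, so the product holds.

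In both cases, the entries are at most $(cb)^{E(m)}$. ∎

**Proof of Lemma 7.** By Lemma 6, for each $G\ge b$ there is a number $f(G)$ with $G<f(G)\le(cG)^{E(m)}$ and the following property. Every solvable $(m,c,G+b+1)$-system has a solution at which all forms of the program have magnitude at most $f(G)$. Let $G_0=b$ and $G_{j+1}=f(G_j)$. For some $G\in\{G_0,\dots,G_n\}$, the interval $(G,f(G)]$ contains no $|x_i^*|$.

Obtain $\mathbf x'$ from $\mathbf x^*$ by replacing the coordinates above $G$ by $+\infty$, and those below $-G$ by $-\infty$. Suppose that $\mathbf x'$ violates a rule. Extend the system of the rule by the premises whose cells are finite in $\mathbf x'$, and by the negated conclusion if its cell is finite in $\mathbf x'$. The result is solvable, so it has a solution $\mathbf w$ at which all forms have magnitude at most $f(G)$.

Each omitted premise has $x^*_i>f(G)$, so it holds for $\mathbf w$ in $\mathbf x^*$. If the conclusion was omitted, then $x^*_{i_0}<-f(G)$, so it fails for $\mathbf w$ in $\mathbf x^*$. Thus $\mathbf x^*$ violates the rule, which is impossible.

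Hence $\mathbf x'$ is a model. Since $\mathbf x^*\le\mathbf x'$, no finite coordinate was replaced by $-\infty$. Both claims follow. ∎

**Proof of Theorem 8.** Let $\mathbf x^*$ be the least model, let $I$ be the set of indices of its finite coordinates, and let $G$ be given by Lemma 7. Define

$$m'=n+nm,\qquad\Theta=\Theta(m',c),\qquad M=n+m\rho\,(2m(\Theta+2))^m,\qquad R=M!\,\Theta^M.$$

Let $b'=b+G+R$, $\mu_0=b'$, $\mu_{s+1}=(\Theta\mu_s)^2$ and $B=\mu_{m'+1}$. Then $G\le B\le(\Theta^2b')^{2^{m'+1}}$, which is within the claimed bound. All finite coordinates are at least $-G$. We assume that one of them exceeds $B$ and derive a contradiction.

A *step* is a pair $(r,\mathbf w)$ of a rule and a solution of its system such that the premises hold in $\mathbf x^*$, the conclusion has $i_0\in I$, and $\ell_0(\mathbf w)\ge x^*_{i_0}-R$. A *shift* of this step by $\mathbf d\in\mathbb N^I$ is a solution $\mathbf w'$ of the same system such that

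$$\ell_0(\mathbf w')\ge\ell_0(\mathbf w)+d_{i_0},\qquad \ell(\mathbf w')\le\ell(\mathbf w)+d_i\ \text{ for each premise }\ell\le x_i\text{ with }i\in I.$$

*Claim 1. There is no non-zero $\mathbf d\in\mathbb N^I$ with entries at most $R$ by which every step can be shifted.*

Suppose that there is one. The state $\mathbf x^*-\mathbf d$, with the infinite coordinates unchanged, is strictly below $\mathbf x^*$. It therefore violates a rule $r$ at some solution $\mathbf w$. The premises hold in $\mathbf x^*$, and hence so does the conclusion. Thus $i_0\in I$ and $\ell_0(\mathbf w)>x^*_{i_0}-d_{i_0}$, so $(r,\mathbf w)$ is a step. Its shift $\mathbf w'$ satisfies the premises in $\mathbf x^*$ and has $\ell_0(\mathbf w')>x^*_{i_0}$. This is impossible since $\mathbf x^*$ is a model, which proves Claim 1.

With each step we associate a set $L(r,\mathbf w)$ of homogeneous linear constraints. Its unknowns are a non-negative vector $\mathbf d$ indexed by $I$, and a non-negative vector $\mathbf e$ indexed by the variables of $r$. In both cases, it contains

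(a) the homogeneous versions of the linear inequalities of $r$, applied to $\mathbf e$; the inequality $\ell_0^\circ(\mathbf e)\ge d_{i_0}$; and $\ell^\circ(\mathbf e)\le d_i$ for each premise $\ell\le x_i$ with $i\in I$.

For right systems, it also contains

(b) $e_u\le\min(w_y,\Theta)\cdot e_z$ for each product $(y,z,u)$.

For left systems, it contains instead

(c) $e_y=0$ and $e_u\ge w_y\,e_z$ for each product with $w_y\le\Theta$; and

(d) $e_y=e_z=0$ for each product with $w_y>\Theta$ whose variable $u$ is not free.

Free variables are defined as follows. A *repair sequence* for the step is a sequence $\mathbf h_1,\dots,\mathbf h_p$ of vectors over $\mathbb N$ with two properties:

- each pair $(\mathbf d,\mathbf e)=(\mathbf 0,\mathbf h_j)$ satisfies (a) and (c); and
- if $\mathbf h_j$ moves a factor of a product $(y,z,u)$ with $w_y>\Theta$, then an earlier member of the sequence moves $u$.

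A variable is *free* if a member of some repair sequence moves it. Repair sequences are closed under concatenation, so one of them moves all free variables.

*Claim 2. If $(\mathbf d,\mathbf e)$ is an integer solution of $L(r,\mathbf w)$, then the step can be shifted by $\mathbf d$.*

For right systems, take $\mathbf w'=\mathbf w+\mathbf e$. The linear requirements hold by (a). The products hold by (b), since

$$w'_yw'_z\ge w_yw_z+w_ye_z\ge w_u+e_u.$$

For left systems, take a repair sequence that moves all free variables, and let $\mathbf w'=\mathbf w+\mathbf e+\sum_j\nu_j\mathbf h_j$. For all $\nu_j\in\mathbb N$, the linear requirements and the products with $w_y\le\Theta$ hold by (a) and (c). We choose $\nu_p,\nu_{p-1},\dots,\nu_1$ in this order.

Consider a product with $w_y>\Theta$. If no $\mathbf h_j$ moves $u$, then neither $\mathbf e$ nor any $\mathbf h_j$ moves a factor, so the product holds. Otherwise, let $j$ be least such that $\mathbf h_j$ moves $u$. None of $\mathbf h_1,\dots,\mathbf h_j$ moves a factor, so both factors are fixed before $\nu_j$ is chosen. A sufficiently large $\nu_j$ satisfies all products with this index $j$. This proves Claim 2.

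*Claim 3. For any $n$ or fewer steps, there is a non-zero $\mathbf d$ that extends to a solution of $L(r,\mathbf w)$ for each of them.*

Form one system with a variable $\xi_i$ for each $i\in I$, and with a disjoint copy of the system of each step. For each step, add $\ell_0\ge\xi_{i_0}-G-R$, and add $\ell\le\xi_i-G$ for each premise with $i\in I$. This is an $(m',c,b')$-system. It has a solution $\mathbf v$ consisting of the values $\xi_i=x_i^*+G$ and the vectors $\mathbf w$ of the steps. Decompose $\mathbf v$ by Lemma A.1. Every non-negative combination of the $\mathbf g_j$ satisfies (a) for all the steps, where $\mathbf d$ is its part on the variables $\xi_i$.

*Right systems.* For some $s\le m'$, the interval $(\mu_s,\mu_{s+1}]$ contains no $\lambda_j$. Let $\mathbf g$ be the sum of all $\mathbf g_j$ with $\lambda_j>\mu_{s+1}$. A variable moved by $\mathbf g$ has a value above $\mu_{s+1}=(\Theta\mu_s)^2$ in $\mathbf v$. By $(\dagger)$, every other variable has a value at most $\Theta\mu_s$. Since some $\xi_i$ exceeds $B$, the part $\mathbf d$ of $\mathbf g$ is non-zero.

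Condition (b) holds for small products by Lemma A.1. For a large product, it is trivial unless $\mathbf g$ moves $u$. In that case $v_z^2\ge v_yv_z\ge v_u>(\Theta\mu_s)^2$, so $\mathbf g$ moves $z$ as well. Therefore $g_u\le m'\Delta\le\min(v_y,\Theta)\cdot g_z$, as required.

*Left systems.* Let $j^*$ be least such that $\mathbf g_{j^*}$ moves some $\xi_i$. Some $\xi_i$ exceeds $B\ge\Theta\max(b',\Theta)$, so by $(\dagger)$ this index exists and $\lambda_{j^*}>\max(b',\Theta)$. Hence, for $j\le j^*$, property $(\ddagger)$ applies to $\mathbf g_j$, and $\mathbf g_j$ moves no variable whose value is at most $\Theta$. For a large integer $t$ and $j\le j^*$, put

$$\mathbf h_j=t^{j-1}\mathbf g_1+t^{j-2}\mathbf g_2+\dots+\mathbf g_j.$$

Each $\mathbf h_j$ satisfies (c) for small products by Lemma A.1. Consider a large product with $v_y\le\Theta$. Then $\mathbf h_j$ does not move $y$. If it moves $z$, then by $(\ddagger)$ its entry for $u$ has a higher degree in $t$ than its entry for $z$. Thus (c) holds for all products once $t$ is large enough.

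Products with $v_y>\Theta$ are large. If $\mathbf h_j$ moves a factor of such a product, then $j>1$ and $\mathbf h_{j-1}$ moves $u$, again by $(\ddagger)$. Moreover, $\mathbf h_1,\dots,\mathbf h_{j^*-1}$ move no $\xi_i$. Their restrictions to each step therefore form a repair sequence, and so $\mathbf h_{j^*}$ satisfies (d). Its part $\mathbf d$ is non-zero. This proves Claim 3.

The set $L(r,\mathbf w)$ is determined by $r$, the order of the entries of $\mathbf w$, these entries truncated at $\Theta+1$, and the set of free variables. Hence there are at most $\rho\,(2m(\Theta+2))^m$ different such sets, a bound that does not depend on $R$.

For each of them, the real vectors $\mathbf d$ with $\sum_id_i=1$ that extend to a solution form a convex subset of an affine space of dimension at most $n-1$. By Claim 3, any $n$ of these convex sets intersect. Helly's theorem [Helly, 1923] states that finitely many convex sets in such a space have a common point if any $n$ of them do.

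Now take the union of the different sets $L(r,\mathbf w)$, with a shared $\mathbf d$ and a separate copy of $\mathbf e$ for each. It has at most $M$ non-negative unknowns, coefficients of magnitude at most $\Theta$, and a solution with $\mathbf d\ne\mathbf 0$. Some extreme ray of its solution cone thus has $\mathbf d\ne\mathbf 0$. By Cramer's rule, this ray has an integer generator with entries at most $M!\,\Theta^M=R$. By Claim 2, every step can be shifted by the part $\mathbf d$ of this generator, contradicting Claim 1. ∎

**Proof of Theorem 9.** By Lemma 5 and Theorem 8, line 2 of Algorithm 1 computes the pseudo-materialisation of the first $k-1$ strata. An entailed fact holds in all models in line 4. If $\alpha$ is not entailed, then it also fails in the model from Lemma 7, because its integer, if any, has magnitude at most $G$. Thus the algorithm is correct. Continuing line 2 up to $i=k$ yields the whole pseudo-materialisation, which also decides facts with $*$.

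A violation of a rule in a $B$-bounded state is a solution of an $(m,c,B+b+1)$-system. By Lemma 6, we can therefore enumerate the $B$-bounded models in space polynomial in $\log B$, $E(m)$ and the size of the reduct. By the general bounds in the proof of Lemma 5, each stratum adds at most a fixed number of exponentials to the running time. A suitable stratification can be found by exhaustive search. This gives membership in Tower.

Now fix $\mathcal P$, and write $e_j$ for any bound $\exp_j(p(N))$, where $N$ is the input size and $p$ is a polynomial. In every stratum, $\rho$ is polynomial in $N$ and $E(n+m)\le e_1$. In the first stratum, $b,c\le e_1$, so $c^E\le e_2$ and the limit values have magnitude at most $e_3$. If the first $j\ge1$ strata have values of magnitude at most $e_{j+2}$, then $b^E,c^E\le e_{j+2}$ in the next stratum, and its values have magnitude at most $e_{j+3}$. This proves the bound on limit values.

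In particular, line 2 uses numbers of magnitude at most $e_{k+1}$. So do lines 3 and 4, by Lemma 7. These numbers can be stored in space $e_k$. ∎

**Proof of Proposition 10.** Values from earlier strata now enter a reduct only through constant terms, so $c\le e_1$ in every stratum. If $b\le e_3$, then the bound of Theorem 8 is again at most $e_3$. By induction, the whole pseudo-materialisation is computed in space $e_2$. ∎

## B Proofs for Section 5

**Proof of Lemma 11.** Let $l=n^h-1$. Positive rules over $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ define the lexicographic successor on $h$-tuples of objects. We use these tuples as indices $0,\dots,l$ and write them as subscripts. The first stratum contains the following right-sided rules over max predicates.

$$\to A_0(1)\qquad\qquad A_i(a)\to A_{i+1}(a\times a+2a)\tag{7}$$

$$\to C(1)\qquad\qquad C(t)\to P_0(2t)\tag{8}$$

$$A_i(a)\wedge P_i(p)\wedge(p\le a\times z+2z)\to P_{i+1}(p-z)\tag{9}$$

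$$\begin{aligned}&C(t)\wedge A_i(a)\wedge P_i(p)\wedge(q\doteq p-t)\wedge(y+y'\doteq3a)\wedge(z+z'\doteq q)\\&\quad\wedge(0<r)\wedge(r<y)\wedge(q-r\le y\times z)\\&\quad\wedge(3t-q+r\le y\times z'+y'\times q)\to C(t+1)\end{aligned}\tag{10}$$

The limit value of $A_i$ is $a_i=2^{2^i}-1$, and $a_{i+1}=a_i(a_i+2)$. One more linear rule computes $Z_0=a_l+1$.

Fix $T\ge1$, and let $p_i$ be the limit value of $P_i$ obtained from $C(T)$ using (7)–(9). Then $p_0=2T$ and $p_{i+1}=\lfloor p_i(a_i+1)/(a_i+2)\rfloor$. We have

$$\Big(1+\frac1{a_i}\Big)\frac{a_i+1}{a_i+2}=1+\frac1{a_{i+1}}.$$

By induction, $p_i\le T+T/a_i$, with equality if $a_i$ divides $T$.

Rule (10) can improve on $C(T)$ only with $t=T$. In that case $q\le T/a_i$ and $a\le a_i$, while its last two comparisons add up to $3T\le3aq$. Hence $a=a_i$, $q=T/a_i$, and both comparisons are equalities. In particular, $y$ does not divide $q$. Conversely, if $a_i$ divides $T$ and some $y$ with $1\le y\le3a_i$ does not divide $T/a_i$, then division with remainder satisfies the body.

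Consequently, $C$ stops at the least $T\ge1$ such that, for every $i$,

$$a_i\mid T\quad\text{implies}\quad\operatorname{lcm}(1,\dots,3a_i)\mid T/a_i.$$

Such a number exists, as $T=a_l\cdot\operatorname{lcm}(1,\dots,3a_l)$ shows. Let $Z_1$ be the least one. We have $a_0\mid Z_1$. Since $a_i+2\le3a_i$, the condition shows that $a_i\mid Z_1$ implies $a_{i+1}\mid Z_1$. Therefore $Z_1$ is a multiple of $\operatorname{lcm}(1,\dots,3a_l)$, and $3a_l\ge Z_0+1$.

Finally, for $j\ge1$, stratum $j+1$ computes $Z_{j+1}$ using (6) with $z=Z_j+1$. ∎

For the simulation, let $\mathcal D$ be an ordered dataset over $\Sigma$ with $n$ objects. Let $s$ be the maximum of $n$ and the magnitudes of the integers in $\mathcal D$. Positive linear rules in the first stratum compute, as max limit values, the position of each object in the order, as well as $n$ and $s$.

Let $w_{\mathcal D}$ be the word $1^n01^s0$ followed by one block for each predicate in $\Sigma$. The block has one bit for each possible fact over the objects of $\mathcal D$ and the integers in $[-s,s]$, in lexicographic order, and this bit says whether the fact is in $\mathcal D$. The word determines $\mathcal D$ up to renaming, and its length is polynomial in $s$.

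**Lemma B.1.** *Let $\mathcal M$ be a nondeterministic single-tape Turing machine. Suppose that earlier strata provide the values above and positive limit values $S$, $K$ and $N$ such that*

- *$S$ exceeds the sum of $|w_{\mathcal D}|$, the running time of $\mathcal M$ on $w_{\mathcal D}$, and a constant depending on $\mathcal M$;*
- *$K$ is a multiple of $\operatorname{lcm}(1,\dots,S^2)$; and*
- *$N\ge(1+S^2K)^{S^2}$.*

*Then one more stratum, which depends only on $\mathcal M$ and $\Sigma$ and can be chosen right- or left-sided, derives $\mathit{goal}$ if and only if $\mathcal M$ does not accept $w_{\mathcal D}$.*

*Proof.* We may assume that $\mathcal M$ accepts on its leftmost cell and then idles. As in the Cook–Levin theorem, $\mathcal M$ accepts if and only if there is an $S\times S$ tableau over a fixed alphabet $\{0,\dots,g\}$ such that the first row is the initial configuration, all $2\times3$ windows are legal, and a designated entry of the last row is the accepting state.

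We use Gödel's coding of sequences. The numbers $1+(1+iS+j)K$ with $0\le i,j<S$ exceed $g$ and are pairwise coprime. Indeed, a prime that divides two of them does not divide $K$. It then divides a positive number below $S^2$, and hence divides $K$ after all.

Let $t\in\mathbb N$ code the array whose entry $(i,j)$ is $t\bmod(1+(1+iS+j)K)$. By the Chinese remainder theorem, every tableau has a code below $N$. A rule reads entry $(i,j)$ into a variable $r$ using

$$(i<S)\wedge(j<S)\wedge(y\doteq1+(1+i\times S+j)\times K)\wedge\mathit{rem}_{1+S^2K}(t,y,r).$$

Here $S$ and $K$ are guarded, so the only non-linear monomials are those of $\mathit{rem}$.

The stratum has a max predicate $C'$, the fact $C'(0)$, and rules $C'(t)\wedge\varphi\to C'(t+1)$. The conjunctions $\varphi$ describe the possible errors in the array coded by $t$. An entry above $g$, an illegal window, and a wrong designated entry are each described by reading at most six entries.

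Errors in the first row outside the blocks of $w_{\mathcal D}$ are described by comparing $j$ with polynomials in the guarded values $n$ and $s$. Within a block, the column of a fact $A(\mathbf x,m)$ is a polynomial in $n$, $s$, the guarded positions of the objects $\mathbf x$, and $m$. This polynomial is linear in $m$, which here ranges over $[-s,s]$. Rules with $A(\mathbf x,m)$ or $\mathsf{not}\,A(\mathbf x,m)$ in the body thus detect a wrong entry in that column. Object predicates are handled in the same way.

The counter $C'$ stops at the least code of an accepting tableau if there is one, and diverges otherwise. We add a rule that derives $\mathit{goal}$ from $C'(t)\wedge(N\le t)$. It applies exactly if no accepting tableau exists. ∎

**Proof of Theorem 12.** Here $s=n$. Let $\mathcal M$ accept $w_{\mathcal D}$ exactly if $\mathcal D$ is not in the query, in time $\exp_k(p(n))$ for a polynomial $p$. In the first $k-1$ strata, we place three disjoint copies of the program from Lemma 11, with parameters $h_1$, $h_2$ and $h_3$. Denote their values by $Z_j^{(1)}$, $Z_j^{(2)}$ and $Z_j^{(3)}$, and let

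$$S=Z^{(1)}_{k-2},\qquad K=Z^{(2)}_{k-1},\qquad N=Z^{(3)}_{k-1}.$$

We have $Z_j^{(i)}\ge\exp_{j+2}(n^{h_i}-1)$. For fixed $h_i$, we also have $Z_j^{(i)}\le\exp_{j+2}(p_i(n))$ for a polynomial $p_i$. This is immediate for $j=0$, and follows from Theorem 9 for $j\ge1$.

Since $n\ge2$, we can choose $h_1$ so that $S$ is large enough for Lemma B.1. We then choose $h_2$ so that $Z^{(2)}_{k-2}\ge S^2$, which makes $K$ a multiple of $\operatorname{lcm}(1,\dots,S^2)$. Now $(1+S^2K)^{S^2}$ is at most $(k+1)$-fold exponential in a polynomial of $n$, so it is at most $N$ for a suitable $h_3$. Lemma B.1 provides stratum $k$.

Hardness follows by taking a co-$k$-NExpTime-complete language and coding its words as ordered datasets. ∎

**Proof of Theorem 13.** By Theorem 9, every expressible query is elementary, and entailment is in Tower.

Conversely, consider an elementary query, and let $\mathcal M$ accept $w_{\mathcal D}$ exactly if $\mathcal D$ is not in it. Since $s\ge2$, there are constants $j$ and $h$ such that every $S\ge\exp_j(s^h)$ is large enough for Lemma B.1. Starting from $Z_0=s^h$, we use one stratum of the form (6) for each of the values

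$$Z_{i+1}=\operatorname{lcm}(1,\dots,Z_i+1)\ \ (i<j),\qquad K=\operatorname{lcm}(1,\dots,S^2),\qquad N=\operatorname{lcm}(1,\dots,z^2+1),$$

where $S=Z_j$ and $z=1+S^2K$. Then $S\ge\exp_j(s^h)$ and $N\ge2^{z^2}\ge z^{S^2}$. Lemma B.1 yields a program that expresses the query. Its only non-linear monomials come from $\mathit{rem}$, so all strata can be chosen right-sided, or all left-sided.

For Tower-hardness, take a language decided in time $\exp_{f(|x|)}(1)$ with $f$ elementary. Fix a machine $\mathcal M$ for its complement, which reads $x$ from the word $w_{\mathcal D}$ of an ordered dataset $\mathcal D$ coding $x$. Apply the same construction with $h=1$ and $j=f(|x|)+j_0$, where the constant $j_0$ covers the overhead of the encoding. The program and the dataset are computed from $x$ in elementary time, and they entail $\mathit{goal}$ exactly if $x$ is in the language. ∎

## C Proofs for Section 6

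**Proof of Theorem 14.** There is an integer polynomial $p(a,x_1,\dots,x_l)$ for which it is undecidable, given $a\in\mathbb N$, whether $p(a,\mathbf x)=0$ has a solution in $\mathbb N^l$ [Matiyasevich, 1993].

For $T\in\mathbb N$ and $0\le j\le l$, let $T_j=\lfloor T^{1/2^j}\rfloor$, so that $T_j=\lfloor\sqrt{T_{j-1}}\rfloor$ for $j\ge1$. The map

$$T\mapsto(T_0-T_1^2,\ \dots,\ T_{l-1}-T_l^2)$$

is onto $\mathbb N^l$: given $\mathbf x$, choose $T_l\ge\max_jx_j$ and put $T_{j-1}=T_j^2+x_j$. Write

$$q(a,\mathbf u)=p(a,u_0-u_1^2,\dots,u_{l-1}-u_l^2)^2$$

as $q^+-q^-$, where $q^+$ and $q^-$ have non-negative coefficients. The following polynomials also have non-negative coefficients:

$$F(a,\mathbf u,\mathbf w)=q^+(a,\mathbf u)+q^-(a,\mathbf u+\mathbf w)-q^-(a,\mathbf u),\qquad O(a,t)=q^-(a,t,\dots,t).$$

Program $\mathcal P$ consists of the following rules, for $0\le j\le l$. The predicate $\mathit{in}$ is ordinary, and all other numeric predicates are max.

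$$\to C(0)\tag{11}$$

$$C(t)\wedge(u^{2^j}\le t)\to U_j(u)\tag{12}$$

$$C(t)\wedge(t<(u+1)^{2^j})\to W_j(t-u)\tag{13}$$

$$\mathit{in}(a)\wedge\bigwedge\nolimits_j\big(U_j(u_j)\wedge W_j(w_j)\big)\to V(F(a,\mathbf u,\mathbf w))\tag{14}$$

$$\mathit{in}(a)\wedge C(t)\wedge V(v)\wedge(O(a,t)<v)\to C(t+1)\tag{15}$$

$$\lceil C(t)\rceil\to\mathit{goal}\tag{16}$$

Rules (12) and (15) are left-sided, rules (13) and (14) are right-sided, and the others are linear.

Fix $T\ge0$, and apply (12)–(14) to $C(T)$. The limit value of $U_j$ is $T_j$. The limit value of $W_j$ is $T-T_j$, because $t-\lfloor t^{1/2^j}\rfloor$ is non-decreasing on $\mathbb N$. Since $F$ is monotone on non-negative arguments, the limit value of $V$ is

$$O(a,T)+q(a,T_0,\dots,T_l).$$

Rule (15) can improve on $C(T)$ only with $t=T$, and it does so exactly if $q(a,T_0,\dots,T_l)\ne0$.

Hence $C$ has a finite limit value if and only if $p(a,\mathbf x)=0$ has a solution in $\mathbb N^l$. By rule (16), this holds if and only if $\mathcal P\cup\{\mathit{in}(a)\}\models\mathit{goal}$. ∎
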